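# Solving monotone variational inequalities from inexact evaluations: the role of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the problem function of a variational inequality must be evaluated if a polynomial number of evaluations is to produce an $\epsilon$-near optimal solution. Let the function be monotone and Lipschitz continuous on a convex body of diameter $D$ in $R^n$, and let each evaluation carry an adversarial error of norm at most $\delta$. We give a randomized algorithm that uses $O(nL_2^2)$ evaluations, where $L_2$ is a logarithmic input size. It tolerates $\delta$ of order $\epsilon/(D\sqrt n\log n)$ in the Euclidean norm and of order $\epsilon/(Dn\log n)$ in an arbitrary norm. Thus the admissible ratio $\delta D/\epsilon$ depends on neither the accuracy nor the Lipschitz constant. Among ratios that depend only on $n$, both are best possible up to powers of $\log n$ for randomized algorithms with polynomially many evaluations, the second for a suitable norm. The lower bounds hold for strongly-f-monotone (cocoercive) functions. The analysis of the algorithm is a volume argument in the range of the problem function.

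## 1 Introduction

Let $K\subseteq R^n$ be convex and compact, and let $f:K\to R^n$. The variational inequality problem $VI(f,K)$ asks for a point of $K$ at which

$$\operatorname{gap}(x)=\max_{u\in K} f(x)^t(x-u) \tag{1}$$

vanishes. A point $x\in K$ with $\operatorname{gap}(x)\le\epsilon$ is an *$\epsilon$-near optimal solution*.

Magnanti and Perakis [11] showed that a general geometric framework of cutting plane methods finds such a point in polynomially many iterations when $f$ is strongly-f-monotone. Their framework evaluates $f$ exactly. Its analysis relies on cuts whose depth is of order $\epsilon^2$, and errors of that order can defeat it (Example 2.1). In applications, $f$ is often the output of a simulation or a numerical solver. We therefore ask:

- *Must $f$ be known to twice as many digits as we want in the answer?*
- *Can the ratio of the admissible error to $\epsilon$ stay fixed as $\epsilon$ tends to zero and the conditioning deteriorates?*
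- *If so, how large can this ratio be?*

We obtain the following results. Here $D$ bounds the diameter of $K$, and $L_2$ is the input size defined in Section 2. We count evaluations of $f$, and $f$ is fixed before the algorithm tosses any coins.

1. For monotone, Lipschitz continuous $f$, a randomized algorithm finds an $\epsilon$-near optimal solution with $O(nL_2^2)$ evaluations whenever $\delta D/\epsilon$ is below a threshold depending only on $n$ (Theorem 4.1).

2. No randomized algorithm with polynomially many evaluations has such a threshold that is larger by more than a power of $\log n$, even for strongly-f-monotone functions (Corollary 5.1).

**Table I:** The largest $t(n)$ for which errors $\delta\le t(n)\epsilon/D$ permit $\operatorname{poly}(n,L_2)$ evaluations.

| Norm | Achieved | Limit |
|---|---|---|
| Euclidean | $\Omega\big(1/(\sqrt n\log n)\big)$ | $O\big(\log^{3/2}n/\sqrt n\big)$ |
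| Worst case over all norms | $\Omega\big(1/(n\log n)\big)$ | $O\big(\log^3 n/n\big)$ |

The algorithm applies the geometric framework on smaller and smaller balls. Each reduction of the radius can add a multiple of $\delta$ to the residual, and the number of reductions grows with $L_2$. Whenever the residual drifts, however, two well separated points become available for continuing, and the algorithm chooses between them with a coin. Monotonicity makes the residuals available near the two points almost disjoint. The tosses therefore shrink the volume of a convex set in the *range*, which the algorithm never computes. This bounds the total drift in terms of $n$.

Several earlier results are close to ours. The accuracy certificates of Nemirovski, Onn and Rothblum [12] produce *weak* solutions, for which $f(u)$ replaces $f(x)$ in (1). They tolerate errors of order $\epsilon/D$, but the usual passage from a weak solution to (1) squares the required accuracy. Anagnostides, Farina, Sandholm and Zhang [2] achieve polynomiality for (1) under the Minty condition, again through cuts with a margin of order $\epsilon^2$. Soleymani, Farina and Jaillet [14] treat exact and approximate resolvent oracles, which supply different information from erroneous values of $f$.

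Working through a sequence of scales is the idea of recursive regularization, due to Allen-Zhu [1] and developed for stochastic variational inequalities by Ji, Lan and Zhu [9]. In the residual bound of [9], the errors of all stages add up, and the number of stages grows with the accuracy and the Lipschitz constant. Our algorithm removes this dependence. For convex minimization from erroneous function values, Risteski and Li [13] determined the corresponding threshold. We know of no earlier polynomial method for (1) whose admissible ratio depends only on $n$.

Throughout, $n\ge2$ and logarithms are binary. We write $\|\cdot\|$ for a given norm, $\|\cdot\|_*$ for its dual, $B(z,r)$ for its closed balls, and $|\cdot|$ for the Euclidean norm. The normal cone of $K$ at $u$ is $N_K(u)$.

Section 2 defines the model. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 lists open questions.

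## 2 The input size and the evaluation error

**ASSUMPTIONS**

**A1.** $K$ is convex and compact, has nonempty interior, and has diameter at most $D$.

**A2.** For all $u,v\in K$,
$$(f(u)-f(v))^t(u-v)\ge0,\qquad \|f(u)-f(v)\|_*\le \|u-v\|/a,\qquad \|f(u)\|_*\le M.$$

A function is *strongly-f-monotone* with constant $a>0$ if $(f(u)-f(v))^t(u-v)\ge a|f(u)-f(v)|^2$. This implies the first two parts of A2 in the Euclidean norm.

**Definition 1.** A *$\delta$-oracle* answers a query $x\in K$ with a vector $\tilde f(x)$ satisfying $\|\tilde f(x)-f(x)\|_*\le\delta$. Its answer may depend on the entire past of the computation, including coins already tossed.

**Definition 2.** The *size* of the problem is
$$L_2=\log\Big(2n+\frac{MD}{\epsilon}+\frac{D^2}{a\epsilon}\Big).$$

In the setting of [11], with $D=2^{L+1}$ and $\epsilon\le\min(MD,D^2/a)$, this is at most the size $L_1$ defined there.

An algorithm knows $K$, the norm, and the numbers $D,M,a,\epsilon,\delta$. We charge it only for oracle calls.

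One natural norm has unit ball $K-K$. For this norm $D=1$, and Definition 1 becomes the affinely invariant condition $(\tilde f(x)-f(x))^t(u-v)\le\delta$ for all $u,v\in K$.

The next example is a perturbed rotation. It shows why the original framework must be changed. A related failure of central cuts appears in [2].

**EXAMPLE 2.1:** Let $K$ be the unit disk, let $z=(1/2,0)$, and let $U$ be rotation through a right angle. For $0<\delta\le1$, put $\delta_0=2\delta/3$ and $\omega=\sqrt{\delta_0-\delta_0^2}$, and define
$$f(x)=(\omega U+\delta_0I)(x-z),\qquad \tilde f(x)=\omega U(x-z).$$
Then $f$ is strongly-f-monotone with $a=1$, and $\tilde f$ is a $\delta$-oracle.

Apply the method of centers of gravity to $\tilde f$. Every cut passes through $z$, so each subsequent set is the intersection of $K$ with a convex cone with apex $z$. A planar center of gravity is at least a third of the width away from each supporting line. Applying this along the bisector of the cone gives $|x^k-z|\ge1/6$. Applying it along $x^k$ gives $|x^k|\le\frac23+\frac13\cdot\frac12=\frac56$. Hence every center satisfies
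$$\operatorname{gap}(x^k)\ge|f(x^k)|(1-|x^k|)\ge\sqrt{\delta_0}/36 .$$
Unless $\delta=O(\epsilon^2)$, no center is ever $\epsilon$-near optimal.

## 3 A geometric algorithm for inexact evaluations

### 3.1 Pairs and their resolution

Let
$$\mathcal G=\{(u,w):u\in K,\ w-f(u)\in N_K(u)\}.$$
This set is closed and monotone: any two of its members satisfy $(w-w')^t(u-u')\ge0$. Moreover, $\operatorname{gap}(u)\le D\|w\|_*$ for $(u,w)\in\mathcal G$. We call $w$ a *residual* at $u$.

**Definition 3.** A pair $(x,y)\in K\times R^n$ has *resolution* $\rho>0$ if
$$(f(u)-y)^t(x-u)\le\delta(\|x-u\|+\rho)\qquad\text{for all }u\in K.$$

This is a variant of the enlargement of a monotone operator. The following lemma is its Brøndsted–Rockafellar property (compare [4]).

**LEMMA 3.1:** If $(x,y)$ has resolution $\rho$, then some $(u,w)\in\mathcal G$ satisfies $\|u-x\|\le\rho$ and $\|w-y\|_*\le2\delta$.

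We call such a point $(u,w)$ a *shadow* of the pair.

**Proof:** By the existence theorem of [8], $VI(f-y,\,K\cap B(x,\rho))$ has a solution $u$. Since $x\in K$ is interior to the ball, the normal cone of the intersection is the sum of the normal cones. Thus $y-f(u)=\nu+\mu$, where $\nu\in N_K(u)$ and $\mu^t(u-x)=\rho\|\mu\|_*$. Set $w=f(u)+\nu=y-\mu$. Then
$$\rho\|\mu\|_*=(w-y)^t(x-u)\le(f(u)-y)^t(x-u)\le2\delta\rho.$$
Q.E.D.

We use the geometric framework through the certificates of [12].

**LEMMA 3.2:** Let $Q$ be a convex body of diameter at most $d$. Suppose each query $x_i\in Q$ returns a vector $g_i$ with $\|g_i\|_*\le G$. For any $\gamma>0$, $O(n\log(2+Gd/\gamma))$ queries suffice to find convex weights $\lambda_i$ such that
$$\sum_i\lambda_i\,g_i^t(x_i-u)\le\gamma\qquad\text{for all }u\in Q.$$

**Proof:** We may assume that $\theta=\gamma/(Gd)<1$ and that no $g_i$ vanishes. Starting from $Q$, query the center of gravity and retain the halfspace $g_i^t(u-x_i)\le0$. By Grünbaum's inequality [7], each cut multiplies the volume by at most $1-1/e$. Stop when the volume is below $\theta^n\operatorname{vol}Q$.

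For each $u\in Q$, some point $u'$ of $u+\theta(Q-u)$ has then been cut off. For the responsible index $i$, we have $g_i^t(x_i-u)<g_i^t(u'-u)\le\gamma$. The minimax theorem supplies the weights. Q.E.D.

The next lemma gives our basic operation. It searches within distance $r$ of $z$ for a residual close to a target $c$.

**LEMMA 3.3:** Given $z\in K$, $c\in R^n$ and $r>0$, we can compute a pair $(x,y)=\mathrm{STEP}(z,c,r)$ with $O(n\log(2+(M+\|c\|_*)/\delta))$ evaluations, such that:

(i) $\|x-z\|\le r$, and $(x,y)$ has resolution $3r$;

(ii) $(y-c)^t(z-x)\ge r(\|y-c\|_*-3\delta)$;

(iii) if $(z,y_z)$ has resolution $\rho$, then $\|y-c\|_*\le\|y_z-c\|_*+(3+\rho/r)\delta$.

**Proof:** Apply Lemma 3.2 with $Q=K\cap B(z,r)$, $g_i=\tilde f(x_i)-c$ and $\gamma=\delta r$. The known affine function $\ell(u)=\sum_i\lambda_ig_i^t(x_i-u)$ is at most $\delta r$ on $Q$. Since $z\in K$ is interior to the ball, convex duality gives a multiplier $\mu$ with
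$$\ell(u)-\mu^t(u-z)+r\|\mu\|_*\le\delta r\qquad\text{for all }u\in K. \tag{2}$$

Set $x=\sum_i\lambda_ix_i$ and $y=c-\mu$, and put $\sigma=r\|\mu\|_*-\mu^t(x-z)\ge0$. Monotonicity, the error bound and (2) give, for all $u\in K$,
$$\begin{aligned}
(f(u)-y)^t(x-u)&\le\sum_i\lambda_i(f(x_i)-y)^t(x_i-u)\\
&\le\ell(u)+\mu^t(x-u)+\delta(\|x-u\|+2r)\\
&\le\delta(\|x-u\|+3r)-\sigma .
\end{aligned}$$
This proves (i). Taking $u=x$ gives $\sigma\le3\delta r$, which is (ii).

Under the hypothesis of (iii), $(f(x_i)-y_z)^t(x_i-z)\ge-\delta(r+\rho)$ for every $i$. Therefore
$$\ell(z)\ge-\delta(2r+\rho)-r\|y_z-c\|_*.$$
Setting $u=z$ in (2) proves (iii). Q.E.D.

In the Euclidean case we also use a proximal step.

**LEMMA 3.4:** Let the norm be Euclidean, $z\in K$ and $\eta>0$. We can compute a pair $(x,y)=\mathrm{PROX}(z,\eta)$ of resolution $2\eta\delta$ with $x+\eta y=z$, using $O(n\log(2+M/\delta+D/(\eta\delta)))$ evaluations.

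**Proof:** Apply Lemma 3.2 with $Q=K$, $g_i=\tilde f(x_i)+(x_i-z)/\eta$ and $\gamma=\eta\delta^2$. Put $x=\sum_i\lambda_ix_i$, $y=(z-x)/\eta$ and $V=\sum_i\lambda_i|x_i-x|^2$. Since
$$\frac1\eta\sum_i\lambda_i(x_i-z)^t(x_i-u)=\frac V\eta-y^t(x-u),$$
monotonicity and the error bound give
$$(f(u)-y)^t(x-u)\le\eta\delta^2-V/\eta+\delta\sqrt V+\delta|x-u|.$$
Finally, $\delta\sqrt V-V/\eta\le\eta\delta^2/4$. Q.E.D.

### 3.2 The algorithm

Set
$$b=\lceil\log n\rceil+1,\qquad J=\lceil50\log n\rceil,\qquad \rho_{\min}=\frac{\epsilon}{2(M+D/a)} .$$
The algorithm maintains a pair $(x,y)$ together with a resolution $\rho$.

**THE BRANCHING ALGORITHM**

**ROUND 0:** Apply Lemma 3.2 with $Q=K$, $g_i=\tilde f(x_i)$ and $\gamma=\delta D$. Set $x=\sum_i\lambda_ix_i$, $y=0$ and $\rho=2D$.

**ROUND $h$,** for $h=1,\dots,30n$:

*Part a: (Proximal step, for the Euclidean norm only.)* Set $(x,y)\leftarrow\mathrm{PROX}(x,\rho/(4\delta))$ and $\rho\leftarrow\rho/2$.

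*Part b: (Branching.)* Perform $b$ branchings. A branching sets $c\leftarrow y$ and then repeats the following pass until a coin has been tossed.

1. Put $r=\rho/6$ and compute $(x',y')=\mathrm{STEP}(x,c,r)$.
2. If $\|y'-c\|_*<10\delta$, set $(x,y)\leftarrow(x',y')$ and $\rho\leftarrow\rho/2$.
3. Otherwise choose $z\in\{x,x'\}$ with a fair coin. Set $(x,y)\leftarrow\mathrm{STEP}(z,c,r/40)$ and $\rho\leftarrow\rho/80$.

*Part c: (Refinement.)* Repeat $J$ times: set $(x,y)\leftarrow\mathrm{STEP}(x,y,\rho/6)$ and $\rho\leftarrow\rho/2$.

**STOP** and return $x$ as soon as $\rho\le\rho_{\min}$. If round $30n$ is completed without stopping, report failure.

In round 0, monotonicity gives $f(u)^t(x-u)\le2\delta D$ for all $u\in K$. Lemmas 3.3(i) and 3.4 then show that the current pair always has resolution $\rho$.

## 4 Complexity and convergence analysis

Put $\alpha=\sqrt n\log n$ for the Euclidean norm and $\alpha=n\log n$ otherwise. Put $\kappa=n^{20}$. For the analysis, fix one shadow for every pair that the algorithm computes. This includes the trial pairs $(x',y')$, with resolution $\rho/2$.

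### 4.1 The growth of the residual

**LEMMA 4.1:**

(i) Suppose the current state is $(x,y,\rho)$ just before a pass of Part b or a repetition of Part c. Then every pair $(x'',y'')$ computed later in that round has $\|x''-x\|\le\rho/3$.

(ii) Every $y''$ computed in Parts b and c of a round is within $1245\,\delta\log n$ of the value of $y$ at the start of Part b.

**Proof:** A pass or repetition that changes $\rho$ to $\rho'$ produces only points within $(\rho-\rho')/3$ of the current $x$. Summing these bounds gives (i).

For (ii), use Lemma 3.3(iii). Before each pass of a branching we have $\|y-c\|_*<10\delta$, so $\|y'-c\|_*<19\delta$. Both candidates for $z$ belong to pairs of resolution $\rho$, and $r/40=\rho/240$. The branching therefore ends within $19\delta+243\delta=262\delta$ of $c$. Each repetition of Part c changes $y$ by at most $9\delta$. Since $b\le3\log n$ and $J\le51\log n$, the total is at most $1245\,\delta\log n$. Q.E.D.

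**Proposition 4.1:** Every computed pair $(x,y)$ and its shadow $(u,w)$ satisfy
$$\max(\|y\|_*,\|w\|_*)\le40000\,\alpha\delta\le\kappa\delta .$$

**Proof:** The second inequality holds for all $n\ge2$. Without Part a, the first follows by summing Lemma 4.1(ii) over $30n$ rounds.

In the Euclidean case, let a round start at $(x,y,\rho)$ with shadow $(u,w)$. Put $\eta=\rho/(4\delta)$. Part a produces $(\bar x,\bar y)$ with $\bar x+\eta\bar y=x$. By Lemma 4.1, the shadow $(u'',w'')$ of any pair computed in this round satisfies
$$|u''-\bar x|\le\rho,\qquad |w''-\bar y|\le(1245\log n+2)\delta.$$
Also $|u-x|\le\rho$. Consequently
$$u''+\eta w''=u+\eta\zeta\qquad\text{with }|\zeta|\le1255\,\delta\log n .$$

Monotonicity of $\mathcal G$ now gives $(w''-w)^t(w''-\zeta)\le0$. Thus $w''$ lies in the ball with diameter $[w,\zeta]$, and
$$|w''|\le\tfrac12\big(|w+\zeta|+|w-\zeta|\big)\le\sqrt{|w|^2+|\zeta|^2}.$$
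By induction, every shadow has $|w|^2\le4\delta^2+30n(1255\,\delta\log n)^2$, which implies the assertion. Q.E.D.

### 4.2 Volume reduction in the range

It remains to show that the algorithm is unlikely to use up its rounds. Let $B_*$ be the dual unit ball and put $\delta_1=\delta/(32n^3)$. To a state $(x,y,\rho)$ attach the convex body
$$S=\operatorname{conv}\{w:(u,w)\in\mathcal G,\ \|u-x\|\le\kappa\rho,\ \|w\|_*\le\kappa\delta\}+\delta_1B_* . \tag{3}$$
The set in braces contains the residual of the shadow, so it is nonempty. Therefore
$$\delta_1^n\operatorname{vol}B_*\le\operatorname{vol}S\le(2\kappa\delta)^n\operatorname{vol}B_* . \tag{4}$$

We use one standard geometric fact. If a linear functional has range of length at least $\omega$ on a convex body in $R^n$, then the part on which it lies in an interval of length $\sigma$ has relative volume at most $n\sigma/\omega$. To see this, take a largest section and form the two cones over it whose apexes minimize and maximize the functional.

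**LEMMA 4.2:** Condition on the history up to the start of a round, and let $S$ be the body (3) at that time. Let $S^+$ be the body at the end of the round, or the empty set if the algorithm stops during the round. Then
$$E[\operatorname{vol}S^+]\le\frac1n\operatorname{vol}S .$$

**Proof:** Fix any internal randomness of the oracle. The round is then determined by its coin tosses. A completed round uses exactly $b$ tosses. Index the toss sequences that complete the round by $i$, and let $p_i$, $\rho_i$ and $S_i$ be their final points, resolutions and bodies. There are at most $2^b\le4n$ such sequences, each of probability $2^{-b}$.

*Containment.* Let the round start at $x_0$ with resolution $\rho_0$. By Proposition 4.1, Part a moves the point by at most $\kappa\rho_0/4$. The rest of the round moves it by at most $\rho_0/3$. Since $\rho_i\le\rho_0/2$, it follows that $S_i\subseteq S$. The same estimates show that $S$ contains the residual of every shadow occurring in the round.

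*Width.* Take $i\ne j$ and consider the first toss at which these sequences differ. Let $x,x',y',c,r$ have their values at that toss. We may suppose that $i$ selects $x$ and $j$ selects $x'$.

The next step moves by at most $r/40$ and leaves resolution $3r/40$. Lemma 4.1(i) therefore gives
$$\|p_i-x\|\le r/20,\qquad\|p_j-x'\|\le r/20 .$$
Put $d=p_i-p_j$. Then $\|d-(x-x')\|\le r/10$ and $\|d\|\le1.1r$. Since $\|y'-c\|_*\ge10\delta$, Lemma 3.3(ii) yields
$$(y'-c)^td\ge r\big(0.9\|y'-c\|_*-3\delta\big)\ge6\delta r .$$
Both $y'$ and $c$ lie within $2\delta$ of $S$, because each belongs to a pair whose shadow residual is in $S$. Hence the range of $w\mapsto w^td$ on $S$ has length at least $6\delta r-4.4\delta r\ge\delta r$.

*Separation.* Part c ensures that $\rho_i,\rho_j\le2^{-J}r$. Let $(u,w)$ and $(u',w')$ be members of $\mathcal G$ that occur in the definitions of $S_i$ and $S_j$, respectively. Then $u-u'$ is within $2\kappa2^{-J}r$ of $d$. By monotonicity,
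$$(w-w')^td\ge-4\kappa^2\,2^{-J}\delta r\ge-\delta_1r,$$
where we used $2^J\ge n^{50}\ge128n^3\kappa^2$. Taking convex hulls and adding $\delta_1B_*$ gives
$$(w-w')^td\ge-4\delta_1r\qquad\text{for all }w\in S_i,\ w'\in S_j .$$
On $S_i\cap S_j$, the functional $w^td$ therefore varies by at most $4\delta_1r$. Together with the width estimate, this gives
$$\operatorname{vol}(S_i\cap S_j)\le\frac{4n\delta_1}{\delta}\operatorname{vol}S=\frac{\operatorname{vol}S}{8n^2}.$$

There are at most $8n^2$ pairs $i<j$, so
$$\sum_i\operatorname{vol}S_i\le\operatorname{vol}S+\sum_{i<j}\operatorname{vol}(S_i\cap S_j)\le2\operatorname{vol}S .$$
Multiplying by $2^{-b}\le1/(2n)$ completes the proof. Q.E.D.

### 4.3 The convergence theorem

**THEOREM 4.1:** Assume A1 and A2. Let $\alpha=\sqrt n\log n$ if the norm is Euclidean, and $\alpha=n\log n$ otherwise. Run the branching algorithm with
$$\delta=\frac{\epsilon}{80000\,\alpha D}.$$
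For every fixed $f$ and every oracle with error at most $\delta$, the algorithm uses $O(nL_2^2)$ evaluations. It reports failure with probability at most $n^{-n}$, and otherwise returns an $\epsilon$-near optimal solution.

**Proof:** By Lemma 4.2 and (4), the probability of completing $30n$ rounds is at most
$$n^{-30n}(2\kappa\delta/\delta_1)^n=(64/n^7)^n\le n^{-n}.$$

Suppose the algorithm returns $x$, and let $(u,w)$ be the shadow of its final pair. For every $v\in K$,
$$\begin{aligned}
f(x)^t(x-v)&=f(u)^t(u-v)+f(u)^t(x-u)+(f(x)-f(u))^t(x-v)\\
&\le D\|w\|_*+(M+D/a)\rho_{\min}.
\end{aligned}$$
By Proposition 4.1, this is at most $\epsilon$.

Each update of $\rho$ at least halves it and needs at most two calls to STEP or PROX. Since $\rho$ starts at $2D$, there are $O(L_2)$ such calls. In these calls $\|c\|_*\le\kappa\delta$ and $\eta\delta>\rho_{\min}/4$, while $M/\delta=80000\,\alpha MD/\epsilon$. Lemmas 3.3 and 3.4 therefore bound the cost of each call by $O(nL_2)$ evaluations. The same bound holds for round 0. Q.E.D.

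**Remarks:**

1. Restarting after a failure gives an algorithm that is always correct and uses $O(nL_2^2)$ evaluations in expectation.

2. The separation in Lemma 4.2 occurs at the scale $\delta_1$, far below the accuracy of the oracle. The coin lets the algorithm benefit from it without measuring it. Lee, Sidford and Vempala [10] use randomness in a related spirit, to find a point near which a gradient is almost constant.

## 5 A lower bound for all algorithms

We now show that the powers of $n$ in Theorem 4.1 cannot be improved.

The hard problem has many blocks of variables. The correct value of each block is a very sensitive random function of the preceding blocks, and the oracle conceals only a few of these values at each query. Nested scales occur in other query lower bounds, such as that of Blanchard [3]. Our comparison with an idealized run is a standard device (see, for example, [5]).

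### 5.1 The construction

Let $s$ be an integer with $\log n\le s\le\sqrt{n/2048}$. Put $m=2048s$ and $k=\lfloor n/m\rfloor$. Divide $x$ into blocks $x_1,\dots,x_k\in R^m$ and one block of leftover coordinates.

We treat two cases together. For $p=1/2$, the norm is Euclidean. For $p=1$, it is the maximum of the Euclidean norms of the blocks, so the dual norm is their sum. In both cases $K$ is the unit ball and $D=2$. Set
$$\sigma_j=2^{-10nj},\qquad\Lambda=4^n/\sigma_k,\qquad r_j=(4\Lambda^2)^{-j},\qquad v_j=x_j/r_j,\qquad\beta=\delta/s^p .$$

Let $\phi(t)=\cos(\pi t/2)$ for $|t|\le1$, and $\phi(t)=0$ otherwise. Then $\sum_{l\in Z}\phi(t-l)^2=1$. For $1\le j\le k$, $1\le i\le m$ and $z\in R^{(j-1)m}$, define
$$G_{j,i}(z)=\sum_{l\in Z^{(j-1)m}}\xi_{j,i,l}\prod_\nu\phi(z_\nu/\sigma_j-l_\nu),$$
where the $\xi_{j,i,l}$ are independent uniform signs. For $j=1$ this is a single sign.

Obtain $h_j(z)\in R^m$ by clipping each $G_{j,i}(z)$ to $[-1,1]$ and dividing by $\sqrt m$. Thus $|h_j|\le1$. Define
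$$f_j(x)=\beta\big(v_j-h_j(v_1,\dots,v_{j-1})\big),\qquad e_j(x)=|f_j(x)|/\beta,$$
and let $f$ vanish on the leftover coordinates. We call $e_j$ the *defect* of block $j$.

**LEMMA 5.1:**

(i) $|h_j(z)-h_j(z')|\le(4^n/\sigma_j)\|z-z'\|_\infty$.

(ii) For fixed $z$ and $v$, the probability that $|v-h_j(z)|<1/8$ is at most $e^{-4s}$.

(iii) For every choice of signs, $f$ is strongly-f-monotone and satisfies A2 with $M,\,1/a\le\beta\,2^{O(n^3)}$.

**Proof:** On each grid cell in dimension $d\le n$, at most $2^d$ terms of $G_{j,i}$ are nonzero. Each has Lipschitz constant at most $\pi d/(2\sigma_j)\le2^d/\sigma_j$ in the maximum norm. This proves (i).

Each $G_{j,i}(z)$ is symmetric, has variance one, and has fourth moment at most three. By the Paley–Zygmund inequality, each of the events $G_{j,i}(z)\ge1/2$ and $G_{j,i}(z)\le-1/2$ has probability at least $3/32$. Thus each coordinate of $h_j(z)$ independently differs from that of $v$ by at least $1/(2\sqrt m)$ with probability at least $3/32$. By Hoeffding's inequality, at least $m/16$ coordinates do so, except with probability $e^{-m/512}=e^{-4s}$. This proves (ii).

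Let $\Delta$ denote the difference between values at two points. By (i), $|\Delta h_j|^2\le\Lambda^2\sum_{i<j}|\Delta v_i|^2$. Also $\sum_{j>i}r_j\le r_i/(2\Lambda^2)$. Hence
$$\Delta f^t\Delta x\ge\frac\beta2\sum_jr_j\big(|\Delta v_j|^2-|\Delta h_j|^2\big)\ge\frac\beta4\,r_k|\Delta v|^2 .$$
In the other direction, $|\Delta f|\le\beta(1+\sqrt k\Lambda)|\Delta v|$ and $|\Delta v|\le|\Delta x|/r_k$. Finally, $|f(0)|\le\beta\sqrt k$ and $\log(1/r_k)=O(n^3)$, and the two norms differ by a factor of at most $\sqrt n$. This proves (iii). Q.E.D.

Put $\theta=1/(32n)$ and $\tau_i=1/16-i\theta$ for $0\le i\le s$. Note that $\tau_s\ge1/32$.

**Definition 4.** A position $j\in\{1,\dots,k+1\}$ *has rank $i$* at $x$ if $j>i$ and the $i$ preceding defects $e_{j-i}(x),\dots,e_{j-1}(x)$ are all at most $\tau_i$. A position may have several ranks, and every position has rank $0$.

For each $i=0,\dots,s-1$, the oracle finds the last position of rank $i$, if there is one. If this position is at most $k$, the oracle *erases* it by replacing $h_j$ with $0$ in $f_j$. It reports all other blocks exactly.

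At most $s$ blocks change, each by at most $\beta$. This is therefore a $\delta$-oracle. Its answer depends only on the point queried.

### 5.2 The cost of consecutive small defects

**LEMMA 5.2:** Suppose a deterministic algorithm makes fewer than $2^s$ queries. With probability at least $1-2^{-s}$ over the signs, no position has rank $s$ at any of its queries.

**Proof:** We first define an ideal run. For a query $q$, call $(q,j)$ *fresh* if no earlier *exposed* pair $(q',j)$ has its vector $(v_1,\dots,v_{j-1})$ within $2\sigma_j$ of that of $q$ in the maximum norm. The ideal oracle decides what to erase as if $e_j(q)=1$ for all fresh pairs. It then declares $(q,j)$ *exposed* unless this pair is both fresh and erased.

The ideal run needs the values of $h_j$ only at exposed pairs. The signs that determine $h_j$ at a fresh pair have therefore not been inspected when that query is chosen. By Lemma 5.1(ii) and $k\le2^s$, all fresh pairs have defect at least $1/8$, except with probability at most $4^se^{-4s}\le2^{-s}$. On this event the ideal and actual runs coincide. We work on this event from now on.

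Suppose $e_t(q)<1/8$. Then $(q,t)$ is not fresh. Following earlier exposed pairs backwards, we reach a pair $(q',t)$ that is fresh and exposed, and hence not erased. The chain has fewer than $2^s$ links. By Lemma 5.1(i), for every $i<t$,
$$|e_i(q)-e_i(q')|\le2^{s+1}\sigma_t\big(\sqrt m+4^n/\sigma_i\big)\le4\cdot2^{-7n}\le\theta .$$
We have proved the following statement.

> $(*)$ If $e_t(q)<1/8$, there is a query $q'$ at which block $t$ is not erased, $e_t(q')\ge1/8$, and all defects before $t$ are within $\theta$ of those of $q$.

We next prove a claim by induction on $i\le s$.

*Claim.* If position $j$ has rank $i$ at a query $q$, then there are $2^i$ distinct queries whose defects before position $j-i$ are within $i\theta$ of those of $q$.

For $i=0$, take $q$ itself. For $i>0$, fix $l\in\{0,\dots,i-1\}$ and put $t=j-i+l$. Let $q_l$ be the query supplied by $(*)$ for $q$ and $t$.

Position $t$ has rank $l$ at $q_l$, because $\tau_i+\theta\le\tau_l$. Since it was not erased, some later position $j'$ also has rank $l$ at $q_l$. The inequality $e_t(q_l)\ge1/8$ forces $j'-l>t$. By induction, there is a set $Q_l$ of $2^l$ queries whose defects up to and including position $t$ are within $l\theta$ of those of $q_l$.

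Consider any member of $Q_l$. Its defects before $t$ are within $(l+1)\theta\le i\theta$ of those of $q$. In particular, its defects at $j-i,\dots,t-1$ are at most $\tau_i+i\theta=1/16$. Its defect at $t$ is at least $1/8-l\theta>1/16$. So $t$ is the first position from $j-i$ onwards at which its defect exceeds $1/16$.

It follows that $Q_0,\dots,Q_{i-1}$ are pairwise disjoint and do not contain $q$. Together with $q$, they provide $1+\sum_{l<i}2^l=2^i$ queries. This proves the claim.

A position of rank $s$ would thus require $2^s$ queries. Q.E.D.

### 5.3 The lower bound theorem

**THEOREM 5.1:** Let $s$ be an integer with $\log n\le s\le\sqrt{n/2048}$. Take $p=1/2$ with the Euclidean norm, or $p=1$ with the block norm above, and let $K$ be the unit ball. Given $\delta>0$, put
$$\epsilon=2^{-19}(n/s^3)^p\,\delta .$$
There are constants $a$ and $M$, with $L_2=O(n^3)$, for which the following holds. For every randomized algorithm making at most $2^s-2$ evaluations, there are a strongly-f-monotone $f$ satisfying A2 and a $\delta$-oracle on which the algorithm returns an $\epsilon$-near optimal solution with probability at most $2^{-s}$. The oracle is a fixed function of the query point.

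**Proof:** Count the output $x$ as one more query. Fix the algorithm's coins and apply Lemma 5.2. Except with probability $2^{-s}$, every $s$ consecutive blocks of $x$ include one whose defect exceeds $1/32$. Then
$$\|f(x)\|_*\ge\frac\beta{32}\lfloor k/s\rfloor^p .$$
Since $(v_j-h_j)^tv_j\ge-1/4$ and $\sum_jr_j\le1/16$, we also have $f(x)^tx\ge-\beta/64$. Using $\lfloor k/s\rfloor\ge\max(1,\,n/(4096s^2))$, we obtain
$$\operatorname{gap}(x)=f(x)^tx+\|f(x)\|_*\ge\frac\beta{64}\lfloor k/s\rfloor^p\ge2^{-18}(n/s^3)^p\delta>\epsilon .$$

Averaging over the coins shows that some fixed choice of signs gives success probability at most $2^{-s}$. The bound on $L_2$ follows from Lemma 5.1(iii) and $\epsilon\ge2^{-19}\beta$. Q.E.D.

**COROLLARY 5.1:** Suppose a randomized algorithm uses $\operatorname{poly}(n,L_2)$ evaluations and succeeds with probability at least $1/2$ on all strongly-f-monotone problems satisfying A1, A2 and $\delta\le t(n)\epsilon/D$.

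(i) If it does so for the Euclidean norm, then $t(n)=O(\log^{3/2}n/\sqrt n)$.

(ii) If it does so for every norm, then $t(n)=O(\log^3n/n)$.

**Proof:** On the problems of Theorem 5.1, the algorithm uses $n^{O(1)}$ evaluations, uniformly in $s$. For large $n$, the theorem therefore applies with some $s=O(\log n)$. It forces $t(n)<\delta D/\epsilon=2^{20}(s^3/n)^p$. Q.E.D.

## 6 Conclusions and open questions

For monotone, Lipschitz continuous problems, a randomized algorithm with polynomially many evaluations does not need $f$ to twice the accuracy of the answer. An absolute accuracy of $\log(D/\epsilon)+O(\log n)$ binary digits suffices, however poor the conditioning. In the worst case, the number of extra digits needed is $(\frac12+o(1))\log n$ for the Euclidean norm and $(1+o(1))\log n$ over all norms.

Three questions remain.

1. *Can a deterministic algorithm reach the same thresholds?* Lemma 4.2 uses the coins in an essential way.

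2. *Can the number of evaluations be reduced to $O(nL_2)$?* This would match the exact framework of [11].

3. *What are the correct powers of $\log n$ in Table I?*
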